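# Cloud-Edge Personalized Learning via Electrical Networks: The Communication Cost of Mixing Local and Global Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—One way to reconcile personalization with consensus is to let each of $N$ edge clients minimize its own weighted mixture of all clients' losses. These $N$ problems share their data, and we determine when they can also share their communication. For every matrix of collaboration weights and every configuration of personalized optima, we define $Q$ as the cost of the cheapest family of electrical networks on the optima with small effective resistances. For strongly convex losses in dimension $d$, our algorithm CIRCUIT halves its error with $O(dQ)$ bits, without knowing the configuration. Under a nondegeneracy condition, every randomized interactive protocol needs $\Omega(dQ)$ bits, even if it is told each optimum to within a constant multiple of the target error. Both bounds hold up to additive terms linear in $N$. As consequences, interpolating between the local and global losses can require $\Omega(dN^2)$ bits at constant condition number, and the cost for clients arranged on a grid has a phase transition at dimension two.

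## I. Introduction

Cloud-edge learning has two goals. Each client should obtain a model adapted to its own data, and that model should retain what the other clients know. A direct way to express both goals is to give client $i$ the objective $(1-\gamma)f_i+\gamma\bar f$, where $f_i$ is its loss and $\bar f$ is the average loss [2]. More generally, each client may choose its own weights on the other clients' losses [3], [4].

Chen et al. [1] recently proposed CIDERS, in which every client uploads one vector per round and corrects its local steps with a shared consensus variate. Under idealizing approximations, they show that the corrected direction tends to $(1-\gamma)\nabla f_i+\gamma\nabla\bar f$ at the broadcast point $\bar v$. At any other point $x$, they find the remainder $\gamma(\nabla^2f_i-\nabla^2\bar f)(x-\bar v)$.

This remainder matters because a personalized model is supposed to move away from $\bar v$. To remove it, each client needs the consensus gradient at its own model. The obvious method asks every client about every model and uses $N^2$ vectors. How much of this communication is necessary? Our contributions answer this question for arbitrary collaboration weights.

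*A network formulation:* We define a convex program whose value $Q$ depends only on the weights, the accuracy, and the distances between the personalized optima.

*The algorithm CIRCUIT:* Clients report randomly selected differences of their gradients between pairs of models. The cloud combines the reports along electrical flows and obtains a separate consensus variate for each client.

*A lower bound for all protocols:* The dual of the program yields a hard instance near any prescribed configuration. The bound allows arbitrary messages, unlimited local computation, and any number of rounds.

*Geometric consequences:* Well-separated models admit no amortization, whatever the weights. For uniform weights and bounded condition number, we obtain the minimax number of bits at every accuracy. For models on a grid, we identify two as the critical dimension.

## II. Related Works

### A. Personalization by Mixing Losses

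Mansour et al. [2] study the statistical benefit of interpolating local and global data. Even et al. [3] note that running one weighted method per client makes each client's cost scale with its number of collaborators, and they avoid this by optimizing a related objective. Deng et al. [4] solve all $N$ weighted problems by passing every model to every client in each epoch. Deng, Kuzborskij and Mahdavi [5] ask whether many weighted problems can be solved without solving each separately. Their prediction method gains when the number of targets is exponential in the number of sources. Hanzely et al. [6] give optimal round complexities for a different formulation, based on a quadratic penalty.

### B. Communication Bounds and Estimation on Networks

For a single model, Alistarh and Korhonen [7] prove a point-to-point lower bound of order $Nd$ times a logarithm. Lower bounds for distributed Gaussian mean estimation appear in [8], [9]. Our Lemma 13 is a version of the score argument in [9].

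Effective resistance is the variance of the best linear unbiased estimate from noisy differences [10], and its convex optimization is studied in [11], [12]. Sampling differences to estimate an expectation at many parameters is the idea behind multilevel Monte Carlo [13]. Our local solver is a quantized variant of the variance-reduced proximal point method [14], with a drift correction of the kind used in SCAFFOLD [15].

### C. Discussion

We know of no earlier lower bound for the mixed-loss problem that is superlinear in $N$, and of no characterization in terms of the weights and the optima. The works [10]–[12] optimize within a given measurement model. We show that difference measurements are optimal among all communication protocols, for a nonlinear problem whose solutions are initially unknown.

## III. Problem Formulation

There are $N\ge2$ clients. Client $j$ holds a differentiable loss $f_j:\mathbb R^d\to\mathbb R$. In the setting of [1], the variable is the trainable messenger and the backbone is held fixed. Given a row-stochastic matrix $W$ and $\gamma\in(0,1]$, client $i$ wants

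$$
x_i^*=\arg\min_x F_i(x),\qquad F_i=(1-\gamma)f_i+\gamma\sum_jW_{ij}f_j. \tag{1}
$$

The direction sought in [1] corresponds to the uniform weights $W_{ij}=1/N$. We make three assumptions.

- **A1.** Every $f_j$, $j\in[N]$, is $\mu$-strongly convex.
- **A2.** There is a public proxy loss $f_0$ such that every $h_j:=(\nabla f_j-\nabla f_0)/\delta$ is $1$-Lipschitz.
- **A3.** $\|x_i^*\|\le D$ and $\|h_j(0)\|\le D$ for all $i,j$.

For $L$-smooth losses, one can take $f_0=0$ and $\delta=L$. The parameters $W,\gamma,\mu,\delta,D$ are public. Write

$$
\chi=\gamma\delta/\mu,\qquad P=(1-\gamma)I+\gamma W,\qquad \omega^2=\max_i\sum_jW_{ij}^2 .
$$

The letters $c,C$ denote positive absolute constants.

*Protocols.* We use the blackboard model with shared and private randomness. Clients write bits that everyone can read. The board and the shared randomness determine who writes next and when to stop. Client $i$ then outputs $\hat x_i$, which may also depend on its private input. A protocol is *$\varepsilon$-accurate* if $\mathbb E\|\hat x_i-x_i^*\|^2\le\varepsilon^2$ for every $i$. Lower bounds in this model apply to the uplink alone in a cloud-edge system.

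*Local complexity.* For a configuration $X=(x_1,\dots,x_N)$, consider all instances with $\max_i\|x_i^*-x_i\|\le C_0\varepsilon$, where $C_0$ is an absolute constant fixed in the Appendix. Let $B(X,\varepsilon)$ be the infimum, over protocols that are $\varepsilon$-accurate on these instances, of the worst-case expected number of bits. The protocol may depend on $X$.

*The network cost.* A *design* consists of numbers $c^j_{ab}\ge0$ and $\kappa_a\ge0$. It defines one electrical network on $[N]$ for each client $j$. In network $j$, node $j$ is the ground. A *wire* of conductance $c^j_{ab}$ joins $a$ to $b$, and a *leak* of conductance $\kappa_aW_{aj}^2$ joins each $a\ne j$ to the ground. The energy of a potential $v$ with $v_j=0$ is

$$
\mathcal E_j(v)=\sum_{a<b}c^j_{ab}(v_a-v_b)^2+\sum_a\kappa_aW_{aj}^2v_a^2 .
$$

The effective resistance from $i$ to the ground is $R_j(i)=\sup\{v_i^2:\mathcal E_j(v)\le1\}$. The design is *admissible* if

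$$
\sum_{j:\,W_{ij}>0}W_{ij}^2R_j(i)\le1\quad\text{for every }i. \tag{2}
$$

Define

$$
\operatorname{cost}(X,\sigma)=\frac1{\sigma^2}\sum_j\sum_{a<b}c^j_{ab}\|x_a-x_b\|^2+\sum_a\kappa_a,
\qquad
Q(X,\sigma)=\inf_{\text{admissible}}\operatorname{cost}(X,\sigma). \tag{3}
$$

A wire represents a report of a gradient difference, and a leak represents a report of a single gradient. By Schur complements, (3) is a semidefinite program.

Admissibility does not involve $X$ or $\sigma$. Hence $Q$ is nondecreasing in the pairwise distances, and

$$
A^{-2}Q(X,\sigma)\le Q(X,A\sigma)\le Q(X,\sigma)\qquad(A\ge1). \tag{4}
$$

Also, $Q=0$ if all models coincide, and $Q$ never exceeds the number of nonzero off-diagonal weights.

## IV. Methodology

Let $0<\varepsilon<D$ and $d\ge\log_2N$. CIRCUIT runs for $K=\lceil\log_2(D/\varepsilon)\rceil$ epochs, with parameters

$$
\varepsilon_k=2^{K-k}\varepsilon,\qquad \sigma_k=\frac{\varepsilon_k}{36\chi},\qquad \alpha=\frac1{256(1+\chi^2)},\qquad T=\lceil3/\alpha\rceil .
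$$

### A. Compressed Message Preparation

We use two standard unbiased compressors, with fresh randomness in every call.

- $\mathrm{Round}_s(v)$ rounds each coordinate, without bias, to an adjacent multiple of $s/\sqrt d$.
- $\mathrm{Send}_s(v)$ takes the smallest $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge\min\{1,\|v\|^2/s^2+N^{-3}\}$. With probability $\theta$, it writes a label identifying the call, the exponent of $\theta$, and its value $\mathrm{Round}_{s/\sqrt\theta}(v/\theta)$. Otherwise it writes nothing and has value zero.

A client ends each batch of Send calls with a stop symbol.

### B. Client Update Procedure

Put $\bar h_i=\sum_jW_{ij}h_j$, so that $\nabla F_i=\nabla f_i+\gamma\delta(\bar h_i-h_i)$. In epoch $k$, client $i$ has a public model $y_i^k$ and receives a consensus variate $\hat h_i$ estimating $\bar h_i(y_i^k)$.

It sets $v_0=y_i^k$. For $t=0,\dots,T-1$, a client $j$ is drawn with probability $W_{ij}$ and writes $\xi_t=\mathrm{Round}_{\varepsilon_k}(h_j(v_t)-h_j(v_0))$. Client $i$ computes

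$$
\tilde v_t=\arg\min_x\Big\{f_i(x)+\gamma\delta\langle\hat h_i+\xi_t-h_i(v_t),x\rangle+\frac{\mu}{2\alpha}\|x-v_t\|^2\Big\} \tag{5}
$$

and publishes the increment in $v_{t+1}=v_t+\mathrm{Round}_{\sqrt\alpha\,\varepsilon_k/16}(\tilde v_t-v_t)$. Its next model is $y_i^{k+1}=v_T$.

### C. Server Update Procedure

A *table at* $Z=(z_1,\dots,z_N)$ holds an estimate $H_{ij}$ of $h_j(z_i)$ whenever $W_{ij}>0$ or $i=j$. The cloud uses two operations at a precision $\sigma$.

*Move from $Z$ to $Z'$.* For $i\ne j$, add $\mathrm{Send}_{\sigma/\sqrt{W_{ij}}}(h_j(z_i')-h_j(z_i))$ to $H_{ij}$. For $i=j$, use $\mathrm{Round}_\sigma$ instead.

*Refine with an admissible design.* For every wire and leak of positive conductance in network $j$, client $j$ supplies

$$
\hat g_{ab}=\mathrm{Send}_{\sigma/\sqrt{c^j_{ab}}}\big(h_j(z_a)-h_j(z_b)\big),\qquad
\hat g_a=H_{aj}+\mathrm{Send}_{\sigma/(\sqrt{\kappa_a}W_{aj})}\big(h_j(z_a)-H_{aj}\big).
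$$

It also supplies $\hat g_j=H_{jj}+\mathrm{Round}_\sigma(h_j(z_j)-H_{jj})$.

Consider the unit electrical flow from $i$ to the ground in network $j$, taken to be zero if $i=j$. Let $\pi_{ab}$ be its wire current from $a$ to $b$, and let $\pi_a$ be its leak current at $a\ne j$. Put $\pi_j=1-\sum_{a\ne j}\pi_a\in[0,1]$. The new entry is

$$
H_{ij}=\sum_{a<b}\pi_{ab}\hat g_{ab}+\sum_a\pi_a\hat g_a. \tag{6}
$$

**Algorithm 1: CIRCUIT.** Set $Y^0=Z^{-1}=0$. Client $j$ writes $\mathrm{Round}_{\sigma_0}(h_j(0))$, which fills column $j$ of $H$. For $k=0,\dots,K-1$, at precision $\sigma_k$:

1. As a function of $Y^k$, choose anchors $Z^k$ and an admissible design for which $J_k=\operatorname{cost}(Z^k,\sigma_k)+\|Z^k-Y^k\|_F^2/\sigma_k^2$ is within $1$ of its infimum.
2. Move $H$ from $Z^{k-1}$ to $Z^k$.
3. Apply Refine to this same table twice, independently. Keep one result as $H$ and call the other $\widetilde H$.
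4. Move $\widetilde H$ to $Y^k$ and set $\hat h_i=\sum_jW_{ij}\widetilde H_{ij}$.
5. Run the client updates to obtain $Y^{k+1}$.

The output is $Y^K$. Everything the cloud computes is a function of the board.

## V. Theoretical Analysis

### A. Convergence and Communication Analysis

**Theorem 1 (Upper bound).** *Under A1–A3, CIRCUIT is $\varepsilon$-accurate. For every $X$ with $\max_i\|x_i-x_i^*\|\le C_0\varepsilon$, and in particular for $X=X^*$, its expected number of bits is at most*

$$
Cd\Big[\sum_{k=1}^KQ(X,2^k\varepsilon/\chi)+N(1+\chi^2)K\Big]. \tag{7}
$$

**Theorem 2 (Lower bound).** *Suppose that $P$ is invertible, $d\ge C\log N$, and $X$ lies in a subspace of dimension at most $d/3$. Let $D\ge C(\mu/\delta+\delta/\mu)\|P^{-1}\|_\infty(\max_i\|x_i\|+\varepsilon)$. Then*

$$
B(X,\varepsilon)\ge d\,\big[c\,Q(X,\varepsilon/\chi)-CN\big]. \tag{8}
$$

Here $\|\cdot\|_\infty$ is the largest absolute row sum. The matrix $P$ is invertible for uniform $W$ whenever $\gamma<1$, and for every $W$ whenever $\gamma<1/2$. The subspace condition is automatic when $d\ge3N$.

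**Corollary 3 (Characterization).** *Under these hypotheses, if $\varepsilon\ge\chi\omega\operatorname{diam}X$, then*

$$
B(X,\varepsilon)=\Theta\big(d\,Q(X,\varepsilon/\chi)\big)
$$

*up to an additive $O(dN(1+\chi^2)K)$, with absolute constants.*

The additive term amounts to $O(1+\chi^2)$ vectors per client in each epoch. The threshold $\chi\omega\operatorname{diam}X$ is the sampling error of a weighted average of clients. It equals $\chi\operatorname{diam}X/\sqrt N$ for uniform weights.

Below this threshold, the bounds still match whenever the sum in (7) decays geometrically. In general they can differ by a factor of at most $K$. We close that gap in Corollary 5, but not for every $W$ and $X$. All proofs are in the Appendix.

### B. Geometry of the Personalized Models

*1) Separated models.* Let $\tau_i(s)$ be the sum of the off-diagonal entries in row $i$ of $W$ after the $s$ largest are removed. Put

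$$
q_i=\min_{s\in\{0,\dots,N-1\}}\big\{s+\tau_i(s)^2\Delta^2/\sigma^2\big\}.
$$

This is the cost of serving client $i$ separately, by querying its $s$ main collaborators and sampling the rest.

**Proposition 4 (No amortization).** *For every $W$, if $\operatorname{diam}X\le\Delta$, then $Q(X,\sigma)\le2\sum_iq_i$. If all pairwise distances are at least $\Delta$, then $Q(X,\sigma)\ge\frac13\sum_iq_i$.*

**Corollary 5 (Minimax rate at every accuracy).** *Suppose each row of $W$ is uniform on $m\ge2$ clients. Let $\chi\le1$, let $P$ be invertible, let $d\ge C\log N$, and let $D\ge C(\mu/\delta+\delta/\mu)\|P^{-1}\|_\infty\Delta$. Over instances with $\operatorname{diam}X^*\le\Delta$, the minimax number of bits is*

$$
\Theta\Big(dNm\log\Big(1+\frac{\chi^2\Delta^2}{m\varepsilon^2}\Big)\Big)
$$

*up to an additive $O(dNK)$.*

For uniform weights, $\gamma<1$ and large $N$, accuracy $\chi\Delta/\sqrt N$ therefore requires $\Omega(dN^2)$ bits. Any method that uploads $O(d)$ bits per client per round needs $\Omega(N)$ rounds. When $\delta\le\mu$, the hard losses have bounded condition number, and their single consensus model costs only $O(dNK)$ bits. Thus the Hessian remainder in [1] reflects an obstruction shared by all algorithms.

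*2) Low-dimensional populations.* Nearby models can share communication, to an extent that depends on the dimension of the population.

**Proposition 6 (Critical dimension).** *Let $W$ be uniform, $X=\{0,\frac1n,\dots,\frac{n-1}n\}^\ell$ and $N=n^\ell$. If $\rho:=n\sigma\sqrt N\in[1,n]$, then, with constants depending only on $\ell$,*

$$
Q(X,\sigma)+N\asymp\frac{N^2}{\rho^2}\times
\begin{cases}\rho,&\ell=1,\\ \log2\rho,&\ell=2,\\ 1,&\ell\ge3.\end{cases}
$$

At $\sigma=N^{-1/2}$, the network cost per client is $O(1)$, $\Theta(\log N)$ and $\Theta(N^{1-2/\ell})$, respectively. Throughout the stated range, the sum in (7) is $O(Q+N)$, so Theorems 1 and 2 match up to the additive term. For $\ell=2$, the usual multilevel bound has a factor $\log^22\rho$. Spreading the flow over many paths saves one logarithm.

## VI. Conclusion

The communication needed to combine personalization with consensus is governed by effective resistances among the personalized models. The primal network program gives an algorithm, and its dual gives a lower bound against every protocol. Our results are theoretical and concern strongly convex losses with a fixed backbone. It remains open to determine the additive term exactly, to close the high-accuracy logarithmic gap for every configuration, and to include point-to-point download costs in the upper bound.

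## Appendix: Detailed Derivations

Let $L_j$ be the matrix of $\mathcal E_j$ on the coordinates $a\ne j$, and let $G_j$ be its inverse when it exists. Pad both with a zero $j$th row and column. Then $R_j(i)=G_j(i,i)$. Put

$$
\Omega_j=\operatorname{diag}(W_{1j},\dots,W_{Nj}),\qquad M=\sum_j\Omega_jG_j\Omega_j .
$$

Condition (2) says that $M_{ii}\le1$ for every $i$. We write $e_a$ for coordinate vectors and $\|\cdot\|_*$ for the nuclear norm.

### A. Derivations for the Geometry of the Personalized Models

**Lemma 7 (Weak duality).** *Let $\varphi_j$ be $1$-Lipschitz maps from $X$ to a real or complex Hilbert space. Suppose $\varphi_j(x_j)=0$ and $\sum_jW_{aj}^2\|\varphi_j(x_a)\|^2\le\sigma^2$ for every $a$. Let $\Phi_j$ have rows $\varphi_j(x_a)$. Then every diagonal $S$ with $\|S\|_F=1$ satisfies*

$$
\sum_j\|S\Omega_j\Phi_j\|_*\le\sigma\sqrt{Q(X,\sigma)}.
$$

*Proof.* Take an admissible design. By adding arbitrarily weak wires, we may assume that each $G_j$ exists. Since row $j$ of $\Phi_j$ is zero,

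$$
\|S\Omega_j\Phi_j\|_*\le\|S\Omega_jG_j^{1/2}\|_F\,\|L_j^{1/2}\Phi_j\|_F .
$$

The squares of the first factors sum to $\sum_iS_{ii}^2M_{ii}\le1$. The squares of the second factors sum to at most $\sigma^2\operatorname{cost}(X,\sigma)$. Apply Cauchy–Schwarz. ∎

*Proof of Proposition 4.* For the upper bound, let $s$ attain $q_i$ and set $\kappa_i=2s$. For each $j$ counted in $\tau_i(s)$, join $i$ to $j$ in network $j$ with conductance $2W_{ij}\tau_i(s)$. The $s$ largest weights contribute at most $1/2$ to (2), and so do the others. The cost due to $i$ is at most $2q_i$.

For the lower bound, take $\varphi_j(x_i)=(\sigma z_{ij}/W_{ij})e_i$, with value zero if $i=j$ or $W_{ij}=0$. These maps satisfy Lemma 7 provided that

$$
0\le z_{ij}\le m_{ij}:=\frac{W_{ij}\Delta}{\sqrt2\,\sigma},\qquad \sum_{j\ne i}z_{ij}^2\le1 .
$$

Optimizing $S$ gives $Q\ge\sum_i(\sum_{j\ne i}z_{ij})^2$.

Fix $i$. If $\sum_{j\ne i}m_{ij}^2\le1$, take $z_{ij}=m_{ij}$ and $s=0$. Otherwise take $z_{ij}=\min(m_{ij},\theta)$, with $\theta$ chosen so that $\sum_{j\ne i}z_{ij}^2=1$, and let $s$ count the entries $m_{ij}>\theta$. In this case $\sum_{j\ne i}z_{ij}\ge1/\theta\ge\sqrt s$. In both cases,

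$$
\Big(\sum_{j\ne i}z_{ij}\Big)^2\ge\max\Big\{s,\frac{\tau_i(s)^2\Delta^2}{2\sigma^2}\Big\}\ge\frac{q_i}3. \qquad∎
$$

*Proof of Proposition 6.* Set $c^j_{ab}=1/N$ for neighboring grid points and $\kappa_a=N/\rho^2$. This design costs at most $(\ell+1)N^2/\rho^2$. Grounding node $j$ only lowers resistances, so $M_{ii}\le(L_{\rm grid}+\rho^{-2}I)^{-1}_{ii}$, where $L_{\rm grid}$ is the grid Laplacian. Its cosine eigenbasis gives

$$
M_{ii}\le\frac{2^\ell}N\sum_{k\in\{0,\dots,n-1\}^\ell}\frac1{\rho^{-2}+4\|k\|^2/n^2}.
$$

The right side is $O(\rho)$, $O(\log2\rho)$ or $O(1)$ in the three cases. Multiplying the design by this quantity makes it admissible and proves the upper bound.

For the lower bound, let $\varphi$ be $1$-Lipschitz with $\|\varphi\|\le\sigma\sqrt N=\rho/n$, and let $\Phi$ have rows $\varphi(x_a)$. Apply Lemma 7 to $\varphi_j=(\varphi-\varphi(x_j))/2$. This gives $\|S\Phi\|_*\le\sigma(2\sqrt Q+\sqrt N)$, and hence

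$$
Q+N\ge\|S\Phi\|_*^2/(5\sigma^2). \tag{9}
$$

Suppose $n_0$ grid points are $s$-separated, where $s\le\rho/n$. Take $\varphi(x)=\sum_a(s/2-\|x-x_a\|)_+e_a$, with the sum over these points, and take $S$ uniform on them. Then (9) gives $Q+N\ge n_0s^2/(20\sigma^2)$. The choice $s=\rho/n$, with $n_0\ge n/(2\rho)$, settles $\ell=1$. The choice $s=1/n$, with $n_0=N$, settles $\ell\ge3$, and also $\ell=2$ when $\rho\le2$.

For $\ell=2$ and $\rho>2$, take

$$
\varphi(x)=\frac{c}{\sqrt{\log2\rho}}\Big(\|k\|^{-2}e^{2\pi\mathrm i\langle k,x\rangle}\Big)_k,\qquad k\in\{0,\dots,n-1\}^2,\quad\|k\|\ge n/\rho .
$$

Over these frequencies, $\sum\|k\|^{-2}\asymp\log2\rho$ and $\sum\|k\|^{-4}=O(\rho^2/n^2)$. So $\varphi$ meets both requirements for small $c$. The columns of $\Phi$ are orthogonal, and $S=I/\sqrt N$ gives $\|S\Phi\|_*\asymp\sqrt{\log2\rho}$. Now use (9) and $\sigma^{-2}=N^2/\rho^2$. ∎

### B. The Proof of Convergence

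#### 1) Basic Lemmas

**Lemma 8 (Messages).** *Both compressors are unbiased. $\mathrm{Round}_s(v)$ always has error at most $s$ and uses $O(d(1+\|v\|^2/s^2))$ bits. $\mathrm{Send}_s(v)$ has mean squared error at most $2s^2$ and uses $O(d(\|v\|^2/s^2+N^{-3}))$ bits in expectation.*

*Proof.* The integers produced by Round have absolute values summing to at most $d(1+\|v\|/s)$. Write each as a sign and a unary number.

The mean squared error of Send is at most $(1/\theta-1)\|v\|^2+s^2\le2s^2$. Its label and exponent take $O(\log N)=O(d)$ bits. Its expected length is therefore $O(d\theta+d\|v\|^2/s^2)$, and $\theta\le2(\|v\|^2/s^2+N^{-3})$. ∎

For a table at $Z$, put $\operatorname{err}_i(H)=\sum_jW_{ij}^2\|H_{ij}-h_j(z_i)\|^2$.

**Lemma 9 (Tables).** *Conditionally on the input to each operation, the following hold.*

*(a) Move adds centered errors that are independent across columns. It increases $\operatorname{err}_i$ by at most $2\sigma^2$ in expectation. Its expected cost is $O(d(N+\|Z-Z'\|_F^2/\sigma^2))$ bits.*

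*(b) After Refine, the errors are centered and independent across columns, and $\mathbb E\operatorname{err}_i\le3\sigma^2$. If the diagonal errors of the input $H$ are at most $3\sigma$, its expected cost in bits is*

$$
O\Big(d\Big[N+\operatorname{cost}(Z,\sigma)+\sigma^{-2}\sum_a\kappa_a\operatorname{err}_a(H)\Big]\Big).
$$

*Proof.* Each operation makes $O(N^3)$ calls. The costs follow from Lemma 8, A2 and $\sum_jW_{ij}=1$. Move adds variance at most $2\sigma^2/W_{ij}$ to an entry with $W_{ij}>0$, which proves (a).

For (b), flow conservation says that the net wire current leaving $a$ is $\mathbf 1_{a=i}-\pi_a$. Thus (6) has mean $h_j(z_i)$. A wire or leak contributes variance at most $2\sigma^2$ times its squared current divided by its conductance. The energy of the unit electrical flow is $R_j(i)$, so the variance of (6) is at most $2\sigma^2R_j(i)+\sigma^2$. Apply (2). ∎

#### 2) Key Lemma

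**Lemma 10 (One epoch).** *Suppose $\mathbb E\|y_i^k-x_i^*\|^2\le\varepsilon_k^2$ and $\mathbb E\|\hat h_i-\bar h_i(y_i^k)\|^2\le5\sigma_k^2$. Then $\mathbb E\|y_i^{k+1}-x_i^*\|^2\le\varepsilon_k^2/4$, and the update of client $i$ uses $O(d/\alpha)$ bits in expectation.*

*Proof.* Write $\hat h_i+\xi_t=\bar h_i(v_t)+\eta+\zeta_t$, where $\eta=\hat h_i-\bar h_i(v_0)$. Given the past, $\zeta_t$ is centered and has second moment at most $\|v_t-v_0\|^2+\varepsilon_k^2$. The optimality condition for (5) is

$$
\tilde v_t-v_t+\tfrac\alpha\mu\nabla F_i(\tilde v_t)=\alpha\chi\big[(\bar h_i-h_i)(\tilde v_t)-(\bar h_i-h_i)(v_t)-\eta-\zeta_t\big].
$$

Put $a_t=\|\tilde v_t-x_i^*\|$ and $b_t=\|\tilde v_t-v_t\|$. Take the inner product with $\tilde v_t-x_i^*$. By A1 and A2,

$$
\tfrac12\big(a_t^2+b_t^2-\|v_t-x_i^*\|^2\big)+\alpha a_t^2
\le\alpha\chi\big(2a_tb_t+\|\eta\|a_t+\|\zeta_t\|b_t-\langle\zeta_t,v_t-x_i^*\rangle\big).
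$$

Since $\alpha\chi^2\le1/256$, the first three terms on the right are at most

$$
\tfrac18b_t^2+\tfrac\alpha4a_t^2,\qquad \tfrac\alpha4a_t^2+\alpha\chi^2\|\eta\|^2,\qquad \tfrac18b_t^2+2\alpha^2\chi^2\|\zeta_t\|^2,
$$

respectively. The fourth has mean zero. With $A_t=\mathbb E\|v_t-x_i^*\|^2$, we obtain

$$
(1+\alpha)\mathbb Ea_t^2+\tfrac12\mathbb Eb_t^2\le A_t+2\alpha\chi^2\mathbb E\|\eta\|^2+4\alpha^2\chi^2\mathbb E\|\zeta_t\|^2 .
$$

Assume inductively that $A_t\le\varepsilon_k^2$. Then $\mathbb E\|\zeta_t\|^2\le5\varepsilon_k^2$. Also, $\chi^2\mathbb E\|\eta\|^2\le\varepsilon_k^2/256$ and $A_{t+1}\le\mathbb Ea_t^2+\alpha\varepsilon_k^2/256$. Hence

$$
(1+\alpha)A_{t+1}+\tfrac12\mathbb Eb_t^2\le A_t+\alpha\varepsilon_k^2/10. \tag{10}
$$

This closes the induction. As $(1+\alpha)^T\ge8$, it also gives $A_T\le(\frac18+\frac1{10})\varepsilon_k^2\le\varepsilon_k^2/4$.

Summing (10) gives $\sum_t\mathbb Eb_t^2\le3\varepsilon_k^2$. By Lemma 8, publishing all increments costs $O(d/\alpha)$ bits. Each of the $T$ messages $\xi_t$ costs $O(d)$ bits in expectation. ∎

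#### 3) Proof of Theorem 1

By Lemma 9, the errors of $\widetilde H$ after Step 4 are centered and independent across columns, given the history before Step 3. Thus $\mathbb E\|\hat h_i-\bar h_i(y_i^k)\|^2\le5\sigma_k^2$. Lemma 10 and A3 give $\mathbb E\|y_i^k-x_i^*\|^2\le\varepsilon_k^2$ for every $k$. This proves accuracy.

The configuration $X$ is a candidate for the anchors in Step 1. By (4),

$$
\mathbb EJ_k\le C\big[Q(X,\varepsilon_k/\chi)+N(1+\chi^2)\big]. \tag{11}
$$

Initialization costs $O(dN(1+\chi^2))$ bits, and so does each execution of Step 5. Set $Y^{-1}=0$ and $J_{-1}=0$. By Lemma 9(a) and the triangle inequality, Steps 2 and 4 cost

$$
O\Big(d\,\mathbb E\big[N+J_k+J_{k-1}+\|Y^k-Y^{k-1}\|_F^2/\sigma_k^2\big]\Big).
$$

The last term inside the brackets has expectation $O(N\chi^2)$.

For Step 3, we must bound $\mathbb E[\kappa_a\operatorname{err}_a(H)]$, although the design is random. This is the reason for keeping two copies. Let $k\ge1$. Condition on everything before Step 3 of epoch $k-1$, together with $\widetilde H$ and Steps 4–5 of that epoch. This fixes $Y^k$, $Z^k$ and the new design. It is independent of the randomness used for the kept copy.

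After Step 2 of epoch $k$, the conditional mean of $\operatorname{err}_a(H)$ is therefore at most $3\sigma_{k-1}^2+2\sigma_k^2=14\sigma_k^2$. The diagonal errors are always at most $\sigma_{k-1}+\sigma_k=3\sigma_k$. Both bounds also hold for $k=0$, by initialization. So Step 3 costs $O(d(N+\mathbb EJ_k))$ bits. Summing (11) proves (7). ∎

*Proof of Corollary 3.* Let $\sigma=\varepsilon/\chi\ge\omega\operatorname{diam}X$. In network $j$, replace each leak by a wire to node $j$ with the same conductance. The resistances are unchanged, and the wires replacing the leaks at $a$ cost at most $\kappa_a$ in total. The cost of a design without leaks scales as $\sigma^{-2}$. Hence $Q(X,2^k\sigma)\le4^{-k}Q(X,\sigma)$. Combine (7) and (8). ∎

### C. The Proof of the Lower Bound

We extract Gaussian data from the dual of (3), encode the data in strongly convex losses, and bound what a short transcript can reveal.

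#### 1) Key Lemmas

**Lemma 11 (Dual certificate).** *Let $U=(u_1,\dots,u_N)$ consist of distinct points. There are a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)\succeq0$ and matrices $G_j\succeq0$, with zero $j$th row and column, such that the following hold for $M=\sum_j\Omega_jG_j\Omega_j$ and $\Sigma_j=G_j\Omega_j\Lambda\Omega_jG_j$:*

1. *$M_{ii}\le1$, with equality if $\lambda_i>0$;*
2. *$(e_a-e_b)^\top\Sigma_j(e_a-e_b)\le\|u_a-u_b\|^2/\sigma^2$;*
3. *$\sum_jW_{aj}^2\Sigma_j(a,a)\le1$;*
4. *$\operatorname{tr}\Lambda\ge Q(U,\sigma)-1$.*

*Proof.* Add $\tau\|v\|^2$ to each energy at no charge. The same term can be supplied by wires to node $j$ at total cost $O(\tau)$. So, for small $\tau>0$, the value of (3) decreases by at most $1$.

Every $G_j$ now exists, and $M_{ii}$ is a smooth convex function of the design. All variables have positive prices, so the minimum is attained. Large $\kappa_a$ give strict feasibility. Let $\lambda_i$ be Karush–Kuhn–Tucker multipliers for the constraints $M_{ii}\le1$. This gives item 1.

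The derivatives of $\operatorname{tr}(\Lambda M)$ in $c^j_{ab}$ and $\kappa_a$ are the negatives of the left sides of items 2 and 3. The optimality conditions give these inequalities, with equality wherever the corresponding variable is positive. Multiply each by its variable and sum. With $L_j$ including the free term, the optimal cost is at most

$$
\sum_j\operatorname{tr}(L_j\Sigma_j)=\operatorname{tr}(\Lambda M)=\operatorname{tr}\Lambda. \qquad∎
$$

We use the following extension theorem of Wells [16]; see [17] for this form. Let $E\subset\mathbb R^d$, $\phi:E\to\mathbb R$ and $\phi':E\to\mathbb R^d$. Suppose that, for all $y,z\in E$,

$$
\phi(y)-\phi(z)-\tfrac12\langle\phi'(y)+\phi'(z),y-z\rangle\le\tfrac L4\|y-z\|^2-\tfrac1{4L}\|\phi'(y)-\phi'(z)\|^2. \tag{12}
$$

Then some function on $\mathbb R^d$ with $L$-Lipschitz gradient has values $\phi$ and gradients $\phi'$ on $E$. We use the explicit extension in [17], which depends measurably on our data.

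**Lemma 12 (Encoding).** *Let $P$ be invertible, and let $u_1,\dots,u_N\in\mathbb R^{d-p}$ have pairwise distances at least $8r$. There is a proxy $f_0$ with the following property. Suppose client $j$ holds vectors $g_j(1),\dots,g_j(N)\in\mathbb R^p$ satisfying*

$$
g_j(j)=0,\qquad\|g_j(a)-g_j(b)\|\le\|u_a-u_b\|. \tag{13}
$$

*From these vectors and public data, it can build a loss satisfying A1, A2 and*

$$
\|h_j(0)\|\le C(\mu/\delta+\delta/\mu)\|P^{-1}\|_\infty\max_a\|u_a\|.
$$

*Moreover, $x_i^*=(u_i,w_i)$ whenever $w_i:=-\frac\chi{20}\sum_jW_{ij}g_j(i)$ has norm at most $r$.*

*Proof.* Write $x=(u,w)$. Let $E_a=\{\|u-u_a\|\le2r,\ \|w\|\le4r\}$ and $E=\bigcup_aE_a$. On $E_a$, prescribe the function $\langle g_j(a),w\rangle$ and its gradient.

Condition (12) is immediate within one $E_a$. For $y=(u,w)\in E_a$ and $z=(u',w')\in E_b$ with $a\ne b$, we have $\|y-z\|\ge\|u_a-u_b\|/2\ge4r$. The left side of (12) equals $\frac12\langle g_j(a)-g_j(b),w+w'\rangle$, which is at most $2\|y-z\|^2$. The gradients differ by at most $2\|y-z\|$. Thus (12) holds with $L=10$. Call the extension $\Psi_j$.

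Let $\beta(u)\in[0,1]$ be a sum of smooth radial bumps. It equals $1$ within distance $r$ of a point $u_a$ and vanishes beyond distance $2r$ from all of them. We may take $\|\nabla\beta\|\le C/r$ and $\|\nabla^2\beta\|\le C/r^2$. With $s=\|w\|$, define

$$
\psi(w)=\begin{cases}s^2,&s\le r,\\2r^2-(s-2r)^2,&r\le s\le3r,\\(4r-s)_+^2,&s\ge3r.\end{cases}
$$

This function is $C^1$, with $0\le\psi\le2r^2$, $\|\nabla\psi\|\le2r$, and $\|\nabla^2\psi\|\le2$ almost everywhere. Set

$$
f_0=\frac{\mu_0}2\|u\|^2+\mu\|w\|^2+\frac\delta2\big(\|w\|^2-\beta(u)\psi(w)\big),\qquad
f_j=f_0+\frac\delta{10}\Psi_j-\langle b_j,u\rangle,
$$

where $b_j=\mu_0\sum_a(P^{-1})_{ja}u_a$. Assumption A2 is immediate.

Inside $E$, the Hessian of $\Psi_j$ vanishes. Outside $E$, the function $\beta\psi$ vanishes. In both regions the $ww$ block of $\nabla^2f_j$ is at least $2\mu I$ almost everywhere. Apart from the term $\mu_0I$, the other blocks have norm $O(\delta)$. By a Schur complement, the choice $\mu_0=C(\mu+\delta^2/\mu)$ gives A1. The bound on $h_j(0)$ follows from $\nabla\Psi_j(u_j,0)=0$ and the formula for $b_j$.

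Finally, for $\|w\|\le r$, the identities $\sum_jP_{ij}b_j=\mu_0u_i$ and $g_i(i)=0$ give

$$
\nabla F_i(u_i,w)=\Big(0,\ 2\mu w+\frac{\gamma\delta}{10}\sum_jW_{ij}g_j(i)\Big).
$$

This vanishes at $w=w_i$. ∎

Below, $V(i)$ denotes row $i$ of a matrix $V$.

**Lemma 13 (Information).** *Let $\Xi_1,\dots,\Xi_N$ be $N\times p$ matrices whose entries are all independent $\mathcal N(0,1/p)$ variables, and let $\Theta$ be independent of them. Suppose the input of client $j$ is a function of $\Theta+\Xi_j$. If a protocol always writes at most $B_0$ bits and client $i$ outputs $\hat V_i$ with $\|\hat V_i\|\le3$, then every $s\in\mathbb R^N$ satisfies*

$$
\sum_is_i\,\mathbb E\Big\langle\hat V_i,\sum_j\Xi_j(i)\Big\rangle\le3\|s\|\sqrt{N+2B_0/p}.
$$

*Proof.* Fix $\Theta$ and all coins. The inputs producing a given transcript form a product set. So the $\Xi_j$ are independent given the $\sigma$-field $\mathcal F$ generated by $\Theta$, the coins and the transcript. Put $\bar\Xi_j=\mathbb E[\Xi_j\mid\mathcal F]$.

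A standard Gaussian vector conditioned on an event of probability $\theta$ has a mean of squared norm at most $2\ln(1/\theta)$. This follows by applying Jensen's inequality to its moment generating function. There are at most $2^{B_0}$ transcripts, so averaging gives $\sum_j\mathbb E\|\bar\Xi_j\|_F^2\le2B_0/p$.

The output $\hat V_i$ is determined by $\mathcal F$ and $\Xi_i$. We may therefore replace $\sum_j\Xi_j(i)$ by $\Upsilon_i=\Xi_i(i)+\sum_{j\ne i}\bar\Xi_j(i)$. Conditional independence gives, for $j\ne l$,

$$
\mathbb E\langle\Xi_j(i),\bar\Xi_l(i)\rangle=\mathbb E\langle\bar\Xi_j(i),\bar\Xi_l(i)\rangle=\mathbb E\langle\Xi_j(i),\Xi_l(i)\rangle=0 .
$$

Hence $\sum_i\mathbb E\|\Upsilon_i\|^2\le N+2B_0/p$. Apply Cauchy–Schwarz. ∎

#### 2) Proof of Theorem 2

*Geometry.* Let $A$ be a large absolute constant. Put $p=\lfloor d/3\rfloor$, $r=A\varepsilon$, $\sigma=A\varepsilon/\chi$ and $C_0=17A$. Choose coordinates $\mathbb R^d=\mathbb R^{d-2p}\times\mathbb R^p\times\mathbb R^p$ with $X$ in the first factor.

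Since $2^p\ge N$, the unit ball of $\mathbb R^p$ contains points $o_1,\dots,o_N$ at pairwise distances at least $1/2$. Set $u_a=(x_a,16r\,o_a)$. These points are $8r$-separated, and their distances dominate those of $X$. Apply Lemma 11. By (4),

$$
\bar\lambda:=\operatorname{tr}\Lambda\ge A^{-2}Q(X,\varepsilon/\chi)-1. \tag{14}
$$

*Random data.* Put $S=\Lambda^{1/2}M\Lambda^{1/2}$, so that $S_{ii}=\lambda_i$. Let $\Theta$ have $p$ independent columns with law $\mathcal N(0,(I+S)^{-1}/p)$, and take $\Xi_j$ as in Lemma 13. Define

$$
V_j=G_j\Omega_j\Lambda^{1/2}(\Theta+\Xi_j),\qquad V=\sum_j\Omega_jV_j .
$$

Then $V_j(j)=0$ and $\mathbb EV_jV_j^\top\preceq2\Sigma_j$. The part of $V$ that depends on $\Theta$ is $M\Lambda^{1/2}\Theta$. A singular value decomposition of $\Lambda^{1/2}M^{1/2}$ shows that

$$
M\Lambda^{1/2}(I+S)^{-1}\Lambda^{1/2}M\preceq M .
$$

Items 1 and 3 of Lemma 11 now give $\mathbb E\|V(i)\|^2\le2$.

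A centered isotropic Gaussian vector in $\mathbb R^p$ exceeds twice its root mean square norm with probability at most $e^{-p/2}$. Let $\mathcal G$ be the event that

$$
\|V_j(a)-V_j(b)\|\le3\|u_a-u_b\|/\sigma\quad\text{and}\quad\|V(i)\|\le3
$$

for all indices. By item 2 of Lemma 11, $\Pr(\mathcal G^c)\le N^3e^{-p/2}\le1/A$ when $d\ge C\log N$.

Client $j$ applies Lemma 12 to $g_j=\sigma V_j/3$, using zero vectors instead if (13) fails. On $\mathcal G$ no replacement occurs, and

$$
x_i^*=\Big(u_i,\,-\frac{A\varepsilon}{60}V(i)\Big).
$$

These instances satisfy A1–A3, and their optima lie within $C_0\varepsilon$ of $X$.

*An accurate protocol estimates $V$.* Consider a protocol that is $\varepsilon$-accurate on these instances and uses at most $B$ bits in expectation on each. Abort it if it tries to write more than $AB$ bits. Let $\hat V_i$ be $-60/(A\varepsilon)$ times the last block of $\hat x_i$, projected onto the ball of radius $3$. Set $\hat V_i=0$ after an abort.

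By Markov's inequality, the probability that $\mathcal G$ fails or the protocol aborts is at most $2/A$. For a large enough absolute constant $A$,

$$
\mathbb E\|\hat V_i-V(i)\|^2\le(60/A)^2+\sqrt{(2/A)\,\mathbb E(3+\|V(i)\|)^4}\le\tfrac1{16}. \tag{15}
$$

*Estimating $V$ takes many bits.* Put $\Gamma=(I+S)\Theta$. Then $\mathbb E\|\Gamma(i)\|^2=1+\lambda_i$. Also $\mathbb EV\Gamma^\top=M\Lambda^{1/2}$, so $\mathbb E\langle V(i),\Gamma(i)\rangle=\sqrt{\lambda_i}$. By (15),

$$
\sum_i\sqrt{\lambda_i}\,\mathbb E\langle\hat V_i,\Gamma(i)\rangle\ge\bar\lambda-\frac14\sum_i\sqrt{\lambda_i(1+\lambda_i)}\ge\frac{3\bar\lambda-N}4. \tag{16}
$$

Each column of $\Gamma-\sum_l\Xi_l$ has covariance $I/p-I/p=0$ with the corresponding column of every $\Theta+\Xi_j$. This centered Gaussian matrix is therefore independent of all inputs and coins. We may replace $\Gamma$ by $\sum_l\Xi_l$ in (16). Lemma 13 then yields

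$$
\frac{3\bar\lambda-N}4\le3\sqrt{\bar\lambda\,(N+2AB/p)}.
$$

If $\bar\lambda\ge N$, this implies $\bar\lambda/36\le N+2AB/p$. The same inequality is trivial if $\bar\lambda<N$. Together with (14), it proves (8). ∎

#### 3) Proof of Corollary 5

Here $q_i\asymp\min\{m,\Delta^2/\sigma^2\}$. Summing Proposition 4 in (7) gives the upper bound.

For the lower bound, we may assume $C_0\varepsilon\le\Delta/4$, since otherwise the main term is $O(dN)$. Take $p$ and $o_a$ as above, and apply Theorem 2 to $x_a=\Delta o_a/4$. With Proposition 4, this gives

$$
B\ge cdN\min\{m,\chi^2\Delta^2/\varepsilon^2\}-CdN .
$$

This suffices when $\chi^2\Delta^2/(m\varepsilon^2)$ is at most a constant.

For larger values, use Lemma 12 with $r=\Delta/34$ and $u_a=16r\,o_a$. Let the vectors $g_j(i)$, $i\ne j$, be independent and uniform on $[-r/\sqrt p,r/\sqrt p]^p$. Since $\chi\le1$, the formula for $x_i^*$ always applies, and $\operatorname{diam}X^*\le\Delta$.

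Let $I_{ij}$ be the mutual information, in bits, between $g_j(i)$ and the transcript given the coins. The vectors are independent and the transcripts are prefix-free, so $\sum I_{ij}\le B$. By the Gaussian maximum-entropy bound, the expected conditional variance of $g_j(i)$, summed over its coordinates, is at least $cr^22^{-2I_{ij}/p}$.

Given the transcript and the coins, the clients' inputs remain independent. These variances therefore add, even for an estimator that knows the input of client $i$. Let $n_1\in[Nm/2,Nm]$ be the number of nonzero off-diagonal weights. Averaging over $i$ and applying Jensen's inequality gives

$$
\varepsilon^2\ge\frac{c\chi^2\Delta^2}{Nm^2}\sum_{i\ne j,\ W_{ij}>0}2^{-2I_{ij}/p}\ge\frac{c\chi^2\Delta^2}{2m}\,2^{-2B/(pn_1)}.
$$

Taking logarithms completes the proof. ∎

### D. Discussion of the Design Step

Step 1 of CIRCUIT optimizes over both the anchors and the design, and this joint problem is not convex. Fixing $Z^k=Y^k$ leaves a semidefinite program. We show that this multiplies the sum in (7) by at most $O(1+\chi^2\omega^2)$. For uniform weights, the factor is constant whenever $\chi\le\sqrt N$.

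Take an admissible design at $X$. In network $j$, attach to each node $a$ a copy located at $y_a$, using a wire of conductance $W_{aj}+\kappa_aW_{aj}^2+\mathbf 1_{a=j}$. Transfer the leaks and the ground to the copies. For $W_{ij}>0$, extending the old flow through the new wires shows that the copy of $i$ has resistance at most $2R_j(i)+1/W_{ij}+1$. The left side of (2) is then at most $4$.

Eliminate the original nodes by taking the Schur complement of the wire Laplacian. This preserves resistances. It does not increase the wire cost, because it minimizes that cost over the positions of the eliminated nodes. Multiplying the resulting design by $4$ gives

$$
Q(Y,\sigma)\le4\operatorname{cost}(X,\sigma)+\frac4{\sigma^2}\sum_a(2+\omega^2\kappa_a)\|y_a-x_a\|^2 .
$$

Choose a fixed, nearly optimal design at $X$, and use $\mathbb E\|y_a^k-x_a\|^2=O(\chi^2\sigma_k^2)$. Then (11) holds with $Q$ multiplied by $1+\chi^2\omega^2$, and the rest of the proof is unchanged.
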